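# Service Scheduling for Selfish Requests with Arbitrary Deadlines: A Sharp Logarithmic Law for the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a slotted system in which selfish agents arrive with divisible requests, see all earlier bookings, and commit to schedules within deadlines of at most $D$ slots. Serving load $L$ in a slot costs $L^\alpha$, where $\alpha>1$ is fixed, and this cost is shared in proportion to use. Each agent also pays a waiting cost determined by its completion time. Burra, Singh and Kuri analyzed this game for $\alpha=D=2$, Bernoulli arrivals and fixed waiting costs. We compare pure subgame perfect equilibria with the best policy that also commits on arrival. We prove that the worst-case ratio of their costs is $(1+o(1))\,\alpha^{-\alpha}(\ln D)^{\alpha-1}$ as $D\to\infty$, which is asymptotically $\frac14\ln D$ for quadratic costs. The upper bound holds for every arrival law with finitely many request types and boundedly many arrivals per slot. The matching lower bound holds for any common fixed waiting cost. It uses periodic arrivals, unequal sizes and deadlines, and history-dependent strategies. For quadratic costs and i.i.d. arrivals with at most one request per slot, the ratio is at most $3$.

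## 1. Introduction

Flexible demand lowers energy costs in electric vehicle (EV) charging, data centers and speed-scalable processors. Energy use in these systems is convex in the load, so it pays to spread service over time. Often, however, users choose their own schedules. Each user sees what has been booked and anticipates how later users will react. The basic question is how much this costs the system.

In [1], Burra, Singh and Kuri formulate this game with quadratic service costs, fixed waiting costs and two-slot deadlines. They derive the optimal policy and one equilibrium, compare the two numerically, and leave longer deadlines as future work. With longer deadlines the pending demand is a vector, and we know of no explicit description of the equilibria.

We determine the asymptotic worst-case efficiency loss, including its leading constant, without computing the equilibria. The loss is unbounded. Yet it grows only as a power of $\ln D$, whatever the number of agents and the sizes of their requests.

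### 1.1 Related work

In [2] and [3], the authors of [1] treat two-slot systems with linear and quadratic waiting costs. In [4], the authors introduce deadline scheduling with convex energy costs and the heuristic that spreads each job evenly over its window. The authors in [6] prove a variance optimality property of this rule among distributed policies. Neither [4] nor [6] has strategic agents.

With simultaneous moves, congestion games with polynomial prices of fixed degree have a bounded price of anarchy [7, 8]. Simultaneous scheduling games are studied in [9, 10]. The standard bounds let one agent deviate while all other actions stay fixed. That step fails here, because later agents react to a deviation.

In [11], the authors introduce the price of anarchy of subgame perfect equilibria. The closest result to ours is in [12], where this ratio is shown to be unbounded for unsplittable routing with linear costs. That work already shows that later players can force earlier ones into wasteful choices. Our requests are divisible and our resources are intervals of time, so that result does not apply. We know of no earlier efficiency bound for the game of [1] with general deadlines.

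We borrow several tools. Our deviations are mixtures of the even schedules of [4]. Maximal inequalities were used in speed scaling in [5]. Punishing the latest deviator follows [13], and enforcement by overlapping generations appears in [14]. Lemma 4.2 is a variant of the existence theorem in [15].

### 1.2 Our Contribution

1. For the model of Section 2, we show that every pure subgame perfect equilibrium costs at most $(1+o(1))\alpha^{-\alpha}(\ln D)^{\alpha-1}$ times as much as any policy that commits on arrival (Theorem 3.1). This includes equilibria whose strategies depend only on the pending demand, as in [1].
2. We construct periodic instances and history-dependent equilibria that attain this bound asymptotically, for every $\alpha>1$ and every fixed waiting cost (Theorem 4.1).
3. For quadratic costs, we identify what drives the logarithm (Proposition 5.1). The loss is bounded for i.i.d. arrivals with at most one request per slot, and also when bookings are hidden. It can be polynomial in $D$ if threats need not be credible.

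### 1.3 Applications and Motivation

The case $\alpha=2$ models EV charging under a price that is linear in the load. The case $\alpha=3$ is the usual model of processor power. A facility that takes reservations must decide how far ahead users may book and whether to display the bookings. Our results quantify the worst-case effect of both decisions.

## 2. System Model

Slots are numbered $1,2,\dots$. Fix $\alpha>1$ and put $\beta=\alpha-1$. Vectors are indexed by slots. Powers and inequalities of vectors are taken slot by slot, and $u\cdot v=\sum_t u(t)v(t)$.

### 2.1 Service request model

Agents are numbered in order of arrival. Agent $j$ arrives in slot $a_j$ with a demand $\psi_j>0$, a deadline $\tau_j\le D$ and a waiting cost function $d_j(\cdot)\ge0$. Its *window* is $\{a_j,\dots,a_j+\tau_j-1\}$.

An *instance* is a probability law for the sequence of requests. We assume only that the types $(\psi_j,\tau_j,d_j)$ lie in a finite set and that the number of arrivals per slot is bounded. Scheduling decisions do not affect arrivals.

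On arrival, agent $j$ is given a *schedule*: a vector $x_j\ge0$ supported on its window, with sum $\psi_j$. The load is $L=\sum_jx_j$.

### 2.2 Cost model

Each agent pays two costs.

- *Service cost:* The unit price in slot $t$ is $L(t)^\beta$. Agent $j$ pays $c_j=x_j\cdot L^\beta$, so the payments for slot $t$ sum to $L(t)^\alpha$.
- *Waiting cost:* Agent $j$ pays $d_j(r)$ if the last slot it uses is the $r$th of its window. The *fixed waiting cost* of [1] is $d_j(r)=d\,\mathbf 1\{r>1\}$.

#### 2.2.1 Optimal Scheduling

A *policy* $\bar\pi$ chooses each $x_j$ as a function of requests $1,\dots,j$. Let $C_T(\bar\pi)$ be the expected total cost of the agents with $a_j\le T$, and let
$$C(\bar\pi)=\limsup_{T\to\infty}C_T(\bar\pi)/T .$$
The facility would like to minimize $C$. For deterministic arrivals, every offline schedule is a policy.

#### 2.2.2 Equilibrium for Selfish Agents

A *history* $h$ of agent $j$ consists of requests $1,\dots,j$, having positive probability, and arbitrary schedules $x_1,\dots,x_{j-1}$. Its *booked load* is $y=\sum_{l<j}x_l$. A strategy maps histories to schedules, and a strategy profile induces a policy.

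An *equilibrium* is a pure subgame perfect equilibrium. That is, at every history the prescribed schedule minimizes the agent's expected cost, given the strategies of later agents. The Nash equilibria defined in [1] are of this kind.

The *price of anarchy* $\mathrm{PoA}_\alpha(D)$ is the least number such that
$$C(\bar\pi)\le \mathrm{PoA}_\alpha(D)\,C(\bar\pi^*)$$
for every instance with deadlines at most $D$, every equilibrium $\bar\pi$ and every policy $\bar\pi^*$.

## 3. UPPER BOUND

We first outline the approach. An agent accepts a costly schedule only if later agents would make its alternatives costly too. Those agents pay for the load they add, and what they are willing to pay is limited by their own alternatives. This gives a recursion. We sum it by ordering the agents by time scale.

Fix an instance, an equilibrium $\bar\pi$, a policy $\bar\pi^*$, a horizon $T$ and $\eta\in(0,1/2)$. In this section and Appendices A–C, agents range over $J=\{j:a_j\le T\}$. The letter $K$ denotes constants that depend only on $\alpha$ and $\eta$. Let $x_j^*$ and $d_j^*$ be the schedule and waiting cost of $j$ under $\bar\pi^*$, and put $L^*=\sum_{j\in J}x_j^*$.

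We use two standard facts. Young's inequality gives
$$u f^\beta\le \kappa f^\alpha+\beta^\beta\alpha^{-\alpha}\kappa^{-\beta}u^\alpha\qquad(u,f\ge0,\ \kappa>0).\tag{1}$$
Next, let $\mathcal Mf(t)$ be the supremum of the averages of $|f|$ over integer intervals containing $t$. The Hardy–Littlewood maximal theorem [16] states that $\|\mathcal Mf\|_p\le A_p\|f\|_p$ for $p>1$, where $A_p$ depends only on $p$.

### 3.1 Deviations and weights

Everything defined in this subsection depends only on the request sequence, and not on the equilibrium schedules.

The *scale* $s_j$ is the least $s$ such that $x_j^*$ serves at least $\eta\psi_j$ in the first $s$ slots of the window. A *piece* of $j$ is a pair $q=(j,t)$ such that
$$x_j^*(t)>0\quad\text{and}\quad r_q:=t-a_j+1\ge s_j .$$
Divide $\psi_j$ among the pieces of $j$ in proportion to $x_j^*(t)$, and let $m_q$ be the share of $q$. By the choice of $s_j$, we have $m_q\le x_j^*(t)/(1-\eta)$.

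Let $u_q$ spread $m_q$ evenly over $I_q=\{a_j,\dots,t\}$. For any quantity indexed by pieces, the subscript $j$ denotes its sum over the pieces of $j$. Thus $u_j$ is a schedule for $j$. It ends in the same slot as $x_j^*$, so its waiting cost is $d_j^*$.

Define
$$M_i(t)=\sum_{q=(j,t),\ j<i}m_q,\qquad M(t)=\sum_{q=(j,t)}m_q\le \frac{L^*(t)}{1-\eta}.$$

Let $H_r=\sum_{k=1}^r1/k$, and put
$$\Lambda=(1+\eta)H_D+2\alpha,\qquad \lambda(r)=\Big(1-\frac{H_{r-1}}{\Lambda}\Big)^{-\beta},\qquad \Delta(r)=\frac{\beta\lambda(r)^{\alpha/\beta}}{\Lambda r}.$$
The sequence $\lambda$ is increasing, with $\lambda(1)=1$ and $\lambda(D+1)\le\bar\lambda:=(1+1/\eta)^\beta$. Put $\delta=\eta/(5\bar\lambda)$.

For $q=(j,t)$, let $N_q=\{i>j:a_i\le t\}$. These are the later agents who can add load to $I_q$. For $i\in N_q$, define
$$\kappa_{q,i}=\frac{\Delta(r_q)}{\lambda(r_q)}\frac{m_q}{M_i(t)},\qquad \chi_{q,i}=\mathbf 1\{s_i>r_q\},\qquad \theta_{q,i}=\kappa_{q,i}(\chi_{q,i}+5\delta).$$
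These weights are determined by requests $1,\dots,i$. Also, $\kappa_{q,i}$ is nonincreasing in $i$, and
$$\kappa_{q,i}\ge\kappa_q:=\frac{\beta\lambda(r_q)^{1/\beta}m_q}{\Lambda r_qM(t)}.\tag{2}$$

The following lemma lets us sum recursions with these weights.

**Lemma 3.1.** *(a) For every agent $i$ and $1\le s\le D+1$,*
$$\sum_{q:\ i\in N_q,\ r_q<s}\lambda(r_q)\kappa_{q,i}\le\lambda(s)-1 .$$
*(b) Suppose nonnegative numbers satisfy $z_q=f_q+\sum_{i\in N_q}\theta_{q,i}z_i$ for all pieces $q$. Then*
$$(1-\eta)\sum_jz_j\le\sum_q\lambda(r_q)f_q .$$

*Proof.* See Appendix A. ∎

Working backwards from the last agent in $J$, define vectors
$$g_q=u_q+\sum_{i\in N_q}\theta_{q,i}g_i,\qquad G=\sum_jg_j .$$
For $q=(j,t)$, define a main term and an error term:
$$p_q=\frac{(1+\delta)^\alpha\Lambda^\beta}{\alpha^\alpha\lambda(r_q)}\,m_qM(t)^\beta,$$
$$\varepsilon_q=\Big(u_q+\sum_{i\in N_q}\kappa_{q,i}g_i\Big)\cdot G^\beta+\Lambda^{(\beta-1)^+}m_q\big(\mathcal ML^*(t)\big)^\beta .$$

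**Lemma 3.2.** *For every request sequence,*
$$\|G\|_\alpha^\alpha\le K\|L^*\|_\alpha^\alpha\qquad\text{and}\qquad\sum_q\varepsilon_q\le K\Lambda^{(\beta-1)^+}\|L^*\|_\alpha^\alpha .$$

*Proof.* See Appendix B. ∎

### 3.2 A bound for every equilibrium

Let $V_j(h)$ be the expected equilibrium cost of agent $j$ at history $h$. Let $\bar c$ bound the cost of any agent under any schedules. It depends on the instance but not on $T$.

**Proposition 3.1.** *There are constants $K_1,K_2$, depending only on $\alpha$ and $\eta$, with the following property. For $q=(j,t)$, define*
$$b_q=p_q+K_2\varepsilon_q+\frac{m_q}{\psi_j}\big(d_j^*+\bar c\,\mathbf 1\{a_j>T-D\}\big)+\sum_{i\in N_q}\theta_{q,i}b_i .$$
*Then at every history $h$ of an agent $j\in J$, with booked load $y$,*
$$V_j(h)\le \mathbb E\big[K_1\,y^\beta\cdot g_j+b_j\mid h\big].\tag{3}$$

*Proof.* See Appendix C. ∎

**Theorem 3.1.** *For every $\alpha>1$, as $D\to\infty$,*
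$$\mathrm{PoA}_\alpha(D)\le(1+o(1))\,\alpha^{-\alpha}(\ln D)^{\alpha-1}.$$

*Proof.* Let $L_J$ be the equilibrium load of the agents in $J$. On the equilibrium path, each of them sees a booked load of at most $L_J$. Summing (3) and applying (1) gives
$$C_T(\bar\pi)\le\mathbb E\Big[K_1L_J^\beta\cdot G+\sum_jb_j\Big]\le\mathbb E\Big[\eta\|L_J\|_\alpha^\alpha+K\|G\|_\alpha^\alpha+\sum_jb_j\Big].$$
By Lemmas 3.1(b) and 3.2,
$$(1-\eta)\sum_jb_j\le\frac{(1+\delta)^\alpha\Lambda^\beta}{\alpha^\alpha}\|M\|_\alpha^\alpha+K\Lambda^{(\beta-1)^+}\|L^*\|_\alpha^\alpha+K\sum_jd_j^*+O(1).$$
The last term comes from the agents of the final $D$ slots and is bounded uniformly in $T$.

We have $\mathbb E\|L_J\|_\alpha^\alpha\le C_T(\bar\pi)$ and $\mathbb E[\|L^*\|_\alpha^\alpha+\sum_jd_j^*]\le C_T(\bar\pi^*)$. Dividing by $T$ and letting $T\to\infty$, we obtain
$$\mathrm{PoA}_\alpha(D)\le\frac{(1+\eta)^\alpha}{(1-\eta)^{\alpha+2}}\,\frac{\Lambda^\beta}{\alpha^\alpha}+K\Lambda^{(\beta-1)^+}.$$
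Now $(\beta-1)^+<\beta$, and $\Lambda/\ln D\to1+\eta$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

## 4. LOWER BOUND

Fix $d\ge0$ and give every agent the fixed waiting cost $d$. The construction has two kinds of agents.

*Small* agents have nested windows. Each concentrates its demand wastefully, because the agents after it would otherwise flood its window. This threat lets it be made to spend more on threatening its own predecessors, so the waste accumulates across scales.

*Bulk* agents have overlapping windows and hold one another to strict incentives. They supply the first threat in each period.

### 4.1 Two preliminary lemmas

Define
$$\phi(x,y)=x\big(\alpha-(x+y)^\beta\big),\qquad x,y\ge0 .$$
We call this the *gain* from placing $x$ in a slot where others place $y$. It is nonincreasing in $y$. An agent's service cost equals $\alpha$ times its demand, minus the sum of its gains.

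**Lemma 4.1.** *(a) The function $\phi(\cdot,y)$ has a unique maximizer $v(y)\in[0,\alpha^{1/\beta}]$. The map $v$ is continuous, $v(0)=1$, and $y+v(y)$ is nondecreasing.*

*(b) Let $f(y)=\phi(v(y),y)$ and $\phi_0=\max_{z\ge0}\phi(z,v(z))$. There are $z_0>0$, $v_0\in[0,1]$ and $\sigma>0$ such that*
$$\phi(v_0,z_0)+\phi(z_0,v_0)=f(z_0)+\phi_0+\sigma,\qquad \phi(z_0,v_0)\ge\phi_0+\sigma.\tag{4}$$

*Proof.* See Appendix D. ∎

For $\alpha=2$, the values are $z_0=1$, $v_0=0$, $\phi_0=1/2$ and $\sigma=1/4$.

**Lemma 4.2.** *Suppose finitely many players move once each, in order and with perfect information, choosing from fixed compact metric spaces. Suppose each cost is a continuous function of all actions plus a bounded lower semicontinuous function of the player's own action. Then a pure subgame perfect equilibrium exists.*

*Proof.* See Appendix E. ∎

### 4.2 The instance

Fix $\gamma\in(0,1)$ and put $B=(1-\gamma)^{-\beta}+1$. Let $\ell_k=\gamma(k+k_0)/\alpha$, with $k_0$ so large that, for all $k\ge1$,
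$$\gamma\ell_{k+1}^\beta+B+1\le\ell_k^\beta,\qquad(1-\gamma^\beta)\ell_k^\beta\ge2,\qquad\gamma(1-\gamma)\ell_k\ge2.\tag{5}$$

Let $n$ be large. Asymptotic notation now refers to $n\to\infty$, uniformly in $k\le n$, with $\alpha,\gamma,d$ fixed. Define
$$w_k=\lceil n^{\alpha+2}\gamma^{k-n}\rceil\quad(1\le k\le n+1),\qquad \mathcal E=n^{\alpha^2}w_1,\qquad Z=\lceil\sqrt n\,\mathcal E\rceil,$$
$$\rho_k=(\mathcal E/w_k)^{1/\alpha},\qquad \psi_k=w_k\rho_k .$$
Then $\rho_k\ge n^\alpha$, $\psi_k\rho_k^\beta=\mathcal E$, and $\mathcal E\ge\psi_1\ge\dots\ge\psi_n$. Let $N$ be a large integer that depends only on $\alpha$. It is chosen in Appendix F.

Each period $m\ge1$ has the following agents.

- A bulk agent arrives in slot $mNZ+1$ with demand $(N-1+z_0+v_0)Z$. Its window consists of a *head* of $Z$ slots, a *body* of $(N-1)Z$ slots and a *tail* of $Z$ slots. Its tail is the next bulk agent's head.
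- Small agents $n,n-1,\dots,1$ arrive before it, in that order. Agent $k$ has demand $\psi_k$ and arrives $k$ slots before the head begins. Its window consists of these $k$ *early* slots and the set $W_k$ of the first $w_k$ slots of the head.

At most one request arrives per slot, and the longest deadline is $(N+1)Z$.

The sets $R_k=W_k\setminus W_{k+1}$ are disjoint, and $|R_k|=(1-\gamma+o(1))w_k$. By (5), we can fix $S_k\subseteq R_k$ with
$$|S_k|=\lceil w_k/(\gamma\ell_k)\rceil=(1+o(1))\,w_k/(\gamma\ell_k).$$

We record one estimate. Suppose the load is $O(n\rho_k)$ on each $R_k$ and $O(1)$ on $W_{n+1}$. Since $w_k\rho_k^\beta=\mathcal E/\rho_k\le\mathcal E/n^\alpha$,
$$\sum_{t\in W_1}L(t)^\beta=O\Big(w_1+\sum_{k\le n}w_k(n\rho_k)^\beta\Big)=O(\mathcal E).\tag{6}$$

### 4.3 The equilibrium

A period is *regular* if the preceding bulk agent followed its prescription. Otherwise it is *irregular*. Period 1 is irregular.

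Every bulk agent places $z_0$ in each tail slot. It uses its head as described below and spreads the rest of its demand evenly over its body.

**Regular periods.** The bulk agent places $v_0$ in each head slot outside $W_1$. The *target* is the latest small agent of this period to have departed from its prescription, if there is one.

1. If there is no target, small agent $k$ spreads its demand evenly over $S_k$. The bulk agent places nothing in $W_1$.
2. Suppose the target is $k$, and let $y$ be the load booked just after $k$ moved. The remaining agents jointly supply the *top-up* $(\ell_k\rho_k-y(t))^+$ in each slot $t\in W_k$.
   - Small agent $i<k$ supplies the fraction $(\ell_{i+1}^\alpha-\ell_i^\alpha)/\ell_k^\alpha$. It spreads its remaining demand evenly over $R_i$.
   - The bulk agent supplies the fraction $\ell_1^\alpha/\ell_k^\alpha$ and places nothing else in $W_1$.

**Irregular periods.** The bulk agent places $v(y(t))$ in each head slot $t$, where $y$ is the booked load it sees. The small agents play an equilibrium of the finite game among themselves induced by this response.

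This finite game is well defined, because the next period is then regular and its prescriptions avoid their windows. Lemma 4.2 applies to it, since $v$ is continuous and the fixed waiting cost is lower semicontinuous.

**Proposition 4.1.** *For all large $n$, these strategies are feasible and form an equilibrium. On its path, in every period after the first, small agent $k$ has service cost $(1+o(1))\gamma^\beta\ell_k^\beta\mathcal E$.*

*Proof.* See Appendix F. ∎

### 4.4 The price of anarchy

**Theorem 4.1.** *For every $\alpha>1$,*
$$\lim_{D\to\infty}\frac{\mathrm{PoA}_\alpha(D)}{(\ln D)^{\alpha-1}}=\frac1{\alpha^\alpha}.$$
*The limit is unchanged if instances are restricted to deterministic periodic arrivals, at most one request per slot, and any given common fixed waiting cost $d\ge0$.*

*Proof.* Theorem 3.1 gives the upper bound. By Proposition 4.1, the equilibrium cost per period is at least
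$$(1-o(1))\,\gamma^\beta\mathcal E\sum_{k\le n}\ell_k^\beta\ \ge\ (1-o(1))\,\gamma^{2\beta}\alpha^{-\alpha}n^\alpha\mathcal E .$$

Compare it with the policy that spreads each bulk request evenly over its head and body, and small request $k$ evenly over $R_k$. Each small agent then pays $(1+o(1))(1-\gamma)^{-\beta}\mathcal E$. By (6), the bulk agent pays $O(Z)=o(n\mathcal E)$. The ratio of the two costs is therefore at least
$$(1-o(1))\,\alpha^{-\alpha}\big(\gamma^2(1-\gamma)n\big)^\beta .$$

Given $D$, take the largest $n$ with $(N+1)Z\le D$. Since $\ln Z=n\ln(1/\gamma)+O(\ln n)$,
$$\liminf_{D\to\infty}\frac{\mathrm{PoA}_\alpha(D)}{(\ln D)^\beta}\ge\frac1{\alpha^\alpha}\Big(\frac{\gamma^2(1-\gamma)}{\ln(1/\gamma)}\Big)^\beta .$$
Letting $\gamma\to1$ completes the proof. ∎

## 5. Comparative Evaluation

For quadratic costs, Theorem 4.1 gives $(\frac14+o(1))\ln D$. We compare this with three neighboring settings. The arguments are elementary, and part (b) is the standard one from [7].

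**Proposition 5.1.** *Let $\alpha=2$.*

*(a) Suppose each slot has at most one request, and the contents of the slots are i.i.d. Then every equilibrium costs at most $3$ times as much as any policy.*

*(b) Suppose agents observe earlier requests but not earlier schedules. Then every pure Nash equilibrium costs at most $(3+\sqrt5)/2$ times as much as any policy.*

*(c) Suppose schedules are observed, but best responses are required only on the path of play. For $D=k^3$ with an integer $k\ge2$, the cost ratio can be at least $D^{1/3}/4$.*

*Proof.* See Appendix G. ∎

Part (a) covers the Bernoulli arrivals of [1] with any deadline. Part (b) shows that displaying the bookings is what makes the worst-case loss unbounded. Part (c) shows that the credibility of threats is what keeps it logarithmic.

## 6. Conclusion

We studied selfish service scheduling with observed bookings, power-law service costs and arbitrary deadlines. We bounded the cost of every pure subgame perfect equilibrium relative to policies that commit on arrival (Theorem 3.1). We then showed that the bound is asymptotically exact (Theorem 4.1).

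Our worst-case equilibria remember who deviated. It remains open whether the same loss can occur when strategies depend only on the current request and the pending demand. The best constant for i.i.d. arrivals is also open.

## References

[1] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with fixed waiting costs, arXiv:2110.05148, 2021.

[2] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with deadlines and linear waiting costs, IEEE Trans. Netw. Sci. Eng. 8 (2021) 2355–2371.

[3] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with quadratic waiting costs, arXiv:2202.00870, 2022.

[4] F. Yao, A. Demers, S. Shenker, A scheduling model for reduced CPU energy, in: Proc. FOCS, 1995, pp. 374–382.

[5] N. Bansal, T. Kimbrel, K. Pruhs, Speed scaling to manage energy and temperature, J. ACM 54 (2007).

[6] Y. Nakahira, A. Ferragut, A. Wierman, Generalized exact scheduling: a minimal-variance distributed deadline scheduler, arXiv:2004.12280, 2020.

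[7] B. Awerbuch, Y. Azar, A. Epstein, The price of routing unsplittable flow, in: Proc. STOC, 2005.

[8] T. Roughgarden, F. Schoppmann, Local smoothness and the price of anarchy in splittable congestion games, J. Econ. Theory 156 (2015) 317–342.

[9] P. Jacquot, O. Beaude, S. Gaubert, N. Oudjane, Analysis and implementation of a hourly billing mechanism for demand response management, arXiv:1712.08622, 2017.

[10] E. Georgoulaki, K. Kollias, On the price of anarchy of cost-sharing in real-time scheduling systems, arXiv:1907.05926, 2019.

[11] R. Paes Leme, V. Syrgkanis, É. Tardos, The curse of simultaneity, in: Proc. ITCS, 2012.

[12] J. Correa, J. de Jong, B. de Keijzer, M. Uetz, The inefficiency of Nash and subgame perfect equilibria for network routing, Math. Oper. Res. 44 (2019), doi:10.1287/moor.2018.0968.

[13] D. Abreu, On the theory of infinitely repeated games with discounting, Econometrica 56 (1988) 383–396.

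[14] M. Kandori, Repeated games played by overlapping generations of players, Rev. Econ. Stud. 59 (1992) 81–92.

[15] C. Harris, Existence and characterization of perfect equilibrium in games of perfect information, Econometrica 53 (1985) 613–628.

[16] G. H. Hardy, J. E. Littlewood, A maximal theorem with function-theoretic applications, Acta Math. 54 (1930) 81–116.

## Appendix A. Proof of Lemma 3.1

(a) Let $F(x)=(1-x/\Lambda)^{-\beta}$. Then $\lambda(r)=F(H_{r-1})$ and $\Delta(r)=F'(H_{r-1})/r$. Convexity of $F$ gives $\Delta(r)\le\lambda(r+1)-\lambda(r)$. For $r\le D$ we have $\Lambda-H_r\ge2\alpha$, so
$$\frac{\Delta(r+1)}{\Delta(r)}=\frac r{r+1}\Big(1+\frac1{r(\Lambda-H_r)}\Big)^\alpha\le\frac r{r+1}\,e^{1/(2r)}\le1 .$$

Fix $k\ge1$ and put $t=a_i+k-1$. The pieces $q=(j,t)$ with $i\in N_q$ are those with $j<i$. They satisfy $r_q\ge k$, and their shares $m_q$ sum to $M_i(t)$. Hence they contribute at most $\Delta(k)$ to the sum, and nothing if $k\ge s$. Finally, $\sum_{k<s}\Delta(k)\le\lambda(s)-1$.

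(b) Part (a), with $s=s_i$ and with $s=D+1$, gives
$$\sum_{q:\ i\in N_q}\lambda(r_q)\theta_{q,i}\le\lambda(s_i)-1+5\delta\bar\lambda=\lambda(s_i)-(1-\eta).$$
Every piece $q$ of $j$ has $r_q\ge s_j$. Therefore
$$\sum_j\lambda(s_j)z_j\le\sum_q\lambda(r_q)z_q\le\sum_q\lambda(r_q)f_q+\sum_i\big(\lambda(s_i)-(1-\eta)\big)z_i .$$
All sums are finite, and rearranging proves the claim. ∎

## Appendix B. Proof of Lemma 3.2

Let $U=\sum_qu_q$. For every vector $f\ge0$,
$$U\cdot f\le\sum_{q=(j,t)}m_q\,\mathcal Mf(t)=M\cdot\mathcal Mf\le K\|L^*\|_\alpha\|f\|_{\alpha/\beta}.$$
The last step uses Hölder's inequality and the maximal theorem. By duality, $\|U\|_\alpha\le K\|L^*\|_\alpha$.

Lemma 3.1(b), applied in each slot, gives $G\le\bar\lambda U/(1-\eta)$. This proves the first claim.

We also have $U\le G$. By Lemma 3.1(a), $\sum_{q:\,i\in N_q}\kappa_{q,i}\le\bar\lambda$ for each $i$. Hence
$$\sum_q\varepsilon_q\le(1+\bar\lambda)\|G\|_\alpha^\alpha+\Lambda^{(\beta-1)^+}M\cdot(\mathcal ML^*)^\beta .$$
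Since $M\le2\mathcal ML^*$, the maximal theorem gives the second claim. ∎

## Appendix C. Proof of Proposition 3.1

Choose $K_1\ge1$ so that, for all nonnegative numbers $\xi_1,\dots,\xi_4$,
$$(\xi_1+\xi_2+\xi_3+\xi_4)^\beta\le(1+\delta)\xi_1^\beta+K_1(\xi_2^\beta+\xi_3^\beta+\xi_4^\beta).\tag{7}$$
Such a constant exists. Either the sum is at most $(1+\delta)^{1/\beta}\xi_1$, or it is at most a constant times $\max(\xi_2,\xi_3,\xi_4)$. None of the constants $K$ below depends on $K_2$.

We use backward induction on $j$, which is possible because $|J|$ is bounded. If $a_j>T-D$, then $b_j\ge\bar c$ and (3) holds. Otherwise, every agent who arrives during the window of $j$ belongs to $J$.

Suppose that $j$ chooses $u_j$ at $h$ and that later agents follow their strategies. In this appendix, $x_i$, $c_i$ and $L$ refer to that continuation, and expectations are conditional on $h$. The equilibrium condition gives
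$$V_j(h)\le d_j^*+\sum_{q\text{ of }j}\mathbb E[u_q\cdot L^\beta].\tag{8}$$

Fix a piece $q=(j,t)$. Sums over $i$ run over $N_q$. Put
$$F=\sum_i\chi_{q,i}x_i,\qquad F'=\sum_i(1-\chi_{q,i})x_i .$$
On $I_q$ we have $L=F+F'+y+u_j$. Since $u_j\le G$, inequality (7) gives
$$u_q\cdot L^\beta\le(1+\delta)\,u_q\cdot F^\beta+K_1u_q\cdot\big((F')^\beta+y^\beta+G^\beta\big).\tag{9}$$

*Step 1: agents of larger scale.* Since $F\le L$, we have $\|F\|_\alpha^\alpha\le\sum_i\chi_{q,i}c_i$. Also, $\|u_q\|_\alpha^\alpha=m_q^\alpha/r_q^\beta$. Apply (1) with $\kappa=\kappa_q$, and then use (2):
$$(1+\delta)\,u_q\cdot F^\beta\le\kappa_q\|F\|_\alpha^\alpha+\frac{(1+\delta)^\alpha\beta^\beta m_q^\alpha}{\alpha^\alpha(r_q\kappa_q)^\beta}\le\sum_i\kappa_{q,i}\chi_{q,i}c_i+p_q.\tag{10}$$

*Step 2: the remaining agents.* Suppose $i\in N_q$ and $s_i\le r_q$. Then $x_i^*$ serves at least $\eta\psi_i$ within the $2r_q$ slots starting at $a_j$. This interval contains $t$, so
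$$\|F'\|_1/r_q\le(2/\eta)\,\mathcal ML^*(t).$$

If $\beta\le1$, Jensen's inequality gives $u_q\cdot(F')^\beta\le m_q(\|F'\|_1/r_q)^\beta$.

If $\beta>1$, apply $\xi^\beta\le\xi^\alpha/\zeta+\zeta^{\beta-1}\xi$ to each coordinate $\xi$ of $F'$, with
$$\zeta=\frac{K_1m_q}{\delta r_q\kappa_q}\le K\Lambda M(t)\le 2K\Lambda\,\mathcal ML^*(t).$$

In both cases, using $\|F'\|_\alpha^\alpha\le\sum_ic_i$ and (2), we get
$$K_1u_q\cdot(F')^\beta\le\delta\sum_i\kappa_{q,i}c_i+K\varepsilon_q.\tag{11}$$
Combining (9)–(11),
$$u_q\cdot L^\beta\le K_1y^\beta\cdot u_q+p_q+K\varepsilon_q+\sum_i\kappa_{q,i}(\chi_{q,i}+\delta)c_i.\tag{12}$$

*Step 3: what later agents are willing to pay.* Agent $i$ sees the booked load $y+u_j+X_i$, where $X_i=\sum_{j<l<i}x_l$. Its history determines whether $i\in N_q$. It also determines $\kappa_{q,i}$ and $\chi_{q,i}$.

We may therefore multiply the induction hypothesis for $i$ by these weights and take expectations. Since waiting costs are nonnegative,
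$$\mathbb E\sum_i\kappa_{q,i}(\chi_{q,i}+2\delta)c_i\le\mathbb E\sum_i\kappa_{q,i}(\chi_{q,i}+2\delta)\big[K_1(y+u_j+X_i)^\beta\cdot g_i+b_i\big].$$
Apply (7) with $y$ as the first term. Note that $(1+\delta)(\chi_{q,i}+2\delta)\le\chi_{q,i}+5\delta$ and $\chi_{q,i}+2\delta\le3$. The right side is thus at most
$$\mathbb E\Big[\sum_i\theta_{q,i}\big(K_1y^\beta\cdot g_i+b_i\big)+K\varepsilon_q+3K_1^2\sum_i\kappa_{q,i}X_i^\beta\cdot g_i\Big].\tag{13}$$

*Step 4: the cross term.* Let $P$ be an initial segment of $N_q$. Put $X=\sum_{i\in P}x_i\le L$ and $Y=\sum_{i\in P}g_i\le G$. By (1),
$$3K_1^2\sum_{i\in P}X_i^\beta\cdot g_i\le3K_1^2X^\beta\cdot Y\le\delta\|X\|_\alpha^\alpha+K\|Y\|_\alpha^\alpha\le\sum_{i\in P}\big(\delta c_i+Kg_i\cdot G^\beta\big).$$
The sequence $\kappa_{q,i}$ is nonnegative and nonincreasing in $i$. It is therefore a nonnegative combination of indicators of initial segments. Hence the last term in (13) is at most $\delta\sum_i\kappa_{q,i}c_i+K\varepsilon_q$.

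Subtracting $\delta\,\mathbb E\sum_i\kappa_{q,i}c_i$ from both sides in Step 3 gives
$$\mathbb E\sum_i\kappa_{q,i}(\chi_{q,i}+\delta)c_i\le\mathbb E\Big[\sum_i\theta_{q,i}\big(K_1y^\beta\cdot g_i+b_i\big)+K\varepsilon_q\Big].$$
Insert this in (12) and use the definition of $g_q$:
$$\mathbb E[u_q\cdot L^\beta]\le\mathbb E\Big[K_1y^\beta\cdot g_q+p_q+K\varepsilon_q+\sum_i\theta_{q,i}b_i\Big].$$
Take $K_2$ to be this last constant $K$. Summing over the pieces of $j$ and using (8) proves (3). ∎

## Appendix D. Proof of Lemma 4.1

(a) The second derivative of $x(x+y)^\beta$ in $x$ is $\beta(x+y)^{\beta-2}(\alpha x+2y)$. So $\phi(\cdot,y)$ is strictly concave. It is negative beyond $\alpha^{1/\beta}$, and thus has a unique maximizer in $[0,\alpha^{1/\beta}]$.

If $y\ge\alpha^{1/\beta}$, then $v(y)=0$. Otherwise $v(y)>0$, and the first-order condition for $Q=y+v(y)$ is
$$Q(1-Q^{-\beta})=\beta y/\alpha .$$
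The left side is negative for $Q<1$, zero at $Q=1$, and strictly increasing on $[1,\infty)$. So $Q$ increases continuously and strictly from $1$ to $\alpha^{1/\beta}$ as $y$ increases from $0$ to $\alpha^{1/\beta}$. This proves (a).

(b) The continuous function $\phi(z,v(z))$ is positive for small $z>0$ and nonpositive for $z\ge\alpha^{1/\beta}$. It therefore has a maximizer $z_0\in(0,\alpha^{1/\beta})$.

Put $v_0=(1-z_0)^+$ and $Q_0=z_0+v(z_0)$. By the proof of (a), $1\le z_0+v_0<Q_0$. The function $\Pi(x)=\alpha x-x^\alpha$ is strictly decreasing on $[1,\infty)$, so
$$\sigma:=\Pi(z_0+v_0)-\Pi(Q_0)>0 .$$
Since $\phi(x,y)+\phi(y,x)=\Pi(x+y)$, this is the equality in (4). The inequality follows from $\phi(v_0,z_0)\le f(z_0)$. ∎

## Appendix E. Proof of Lemma 4.2

Let $c_j$ here denote the total cost of player $j$. For each history $h$ of player $j$, we define a set $\mathcal P_j(h)$ of continuations. After the last player, the set contains only the empty continuation. Working backwards, put
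$$\mu_j(h)=\inf_x\ \max_{p\in\mathcal P_{j+1}(h,x)}c_j(h,x,p),$$
$$\mathcal P_j(h)=\{(x,p):p\in\mathcal P_{j+1}(h,x),\ c_j(h,x,p)\le\mu_j(h)\}.$$

Suppose $\mathcal P_{j+1}$ has nonempty values and a closed graph. The lower semicontinuous function $c_j(h,\cdot,\cdot)$ attains its minimum on the compact set $\{(x,p):p\in\mathcal P_{j+1}(h,x)\}$. A minimizer lies in $\mathcal P_j(h)$, so this set is nonempty.

For fixed $x$, the cost is continuous in $(h,p)$, so the inner maximum is upper semicontinuous in $h$. The infimum $\mu_j$ is then upper semicontinuous too. Thus $c_j-\mu_j$ is lower semicontinuous, and $\mathcal P_j$ has a closed graph.

Now let the players follow a sequence in $\mathcal P_1$. Whenever player $j$ departs from the current sequence by choosing $x$, switch to a continuation attaining the inner maximum. Compliance costs at most $\mu_j(h)$, and any departure costs at least $\mu_j(h)$. ∎

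## Appendix F. Proof of Proposition 4.1

Each agent moves once, so it suffices to check each prescription at each history. Small agents in irregular periods best respond by construction.

*Feasibility.* The top-up for target $k$ has total mass at most $\ell_k\psi_k$. By the mean value theorem,
$$\ell_{i+1}^\alpha-\ell_i^\alpha\le\gamma\ell_{i+1}^\beta.\tag{14}$$
So small agent $i<k$ supplies at most $\gamma(\ell_{i+1}/\ell_k)^\beta\psi_k\le\psi_i$. The bulk agent supplies at most $\ell_1\psi_k=O(\mathcal E)=o(Z)$.

The bulk agent therefore places at most $(2+\alpha^{1/\beta})Z$ in its head. Its load per body slot differs from $1$ by at most $A/(N-1)$, where $A$ depends only on $\alpha$.

Recall that $\phi(x,0)=\Pi(x)$, with $\Pi(1)=\beta$ and $\Pi'(1)=0$. The gain per body slot thus falls short of $\beta$ by at most a constant times $N^{-2}$. We fix $N$, depending only on $\alpha$, so that the body load is positive and the total gain on an otherwise empty body is at least
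$$(N-1)Z\beta-\sigma Z/2.\tag{15}$$

*Small agents in a regular period.* Suppose agent $i$ deviates. It becomes the target. The top-up fractions sum to one, so every slot of $W_i$ ends with load at least $\zeta=\ell_i\rho_i$.

An amount $\xi$ placed in an early slot costs at least $\xi^\alpha\ge\zeta^\beta\xi-\zeta^\alpha$. Hence the deviation costs at least
$$\zeta^\beta\psi_i-n\zeta^\alpha=\Big(\ell_i^\beta-\frac{n\ell_i^\alpha}{w_i}\Big)\mathcal E=(\ell_i^\beta-o(1))\,\mathcal E .$$
Since $d=o(\mathcal E)$, it suffices to show that the prescribed service cost is at most $(\ell_i^\beta-1)\mathcal E$. There are two cases.

*Case 1: there is no target.* The load on $S_i$ is $\psi_i/|S_i|+z_0=(1+o(1))\gamma\ell_i\rho_i$. The service cost is therefore $(1+o(1))\gamma^\beta\ell_i^\beta\mathcal E$, as the proposition claims. By the second inequality in (5), this is at most $(\ell_i^\beta-1)\mathcal E$ for large $n$.

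*Case 2: the target is $k>i$.* All small agents between $k$ and $i$ have complied. So every slot with a positive top-up ends with load exactly $\ell_k\rho_k$. By (14), agent $i$ pays for its part of the top-up at most
$$\frac{\ell_{i+1}^\alpha-\ell_i^\alpha}{\ell_k^\alpha}\,w_k(\ell_k\rho_k)^\alpha\le\gamma\ell_{i+1}^\beta\mathcal E .$$

The windows of agents $k,\dots,n$ do not meet $R_i$. The other agents of this period are prescribed to avoid it. So the only other load on $R_i$ is $z_0$, and the rest of the demand costs at most
$$\psi_i\big(\psi_i/|R_i|+z_0\big)^\beta\le B\mathcal E .$$
The first inequality in (5) gives the required bound.

*Bulk agents.* Let $y$ be the booked load that the bulk agent sees. Suppose it deviates, which makes the next period irregular.

Consider a tail slot in which it places $z$ and the next small agents place $X$. By Lemma 4.1(a), the load of others there is $X+v(z+X)\ge v(z)$. Its gain in that slot is therefore at most $\phi_0$. Its gain in a body slot is at most $f(0)=\beta$. So its total gain is at most
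$$\sum_{t\in\text{head}}f(y(t))+(N-1)Z\beta+Z\phi_0.\tag{16}$$

Now suppose it complies. The next period is regular and has no target. Nobody else uses the body, so (15) applies. In the tail, the load of others is $v_0$ outside the first $w_1$ slots. By (6) and $w_1\le\mathcal E$, the tail gain is at least $Z\phi(z_0,v_0)-O(\mathcal E)$. For the head there are two cases.

- If the current period is irregular, the head gain equals $\sum_{t\in\text{head}}f(y(t))$.
- If it is regular, then $y\ge z_0$ on the head, with equality outside $W_1$. So the first term in (16) is at most $Zf(z_0)$. The agent's part of any top-up costs at most $\ell_1^\alpha\mathcal E$. Its head gain is thus at least $Z\phi(v_0,z_0)-O(\mathcal E)$.

Use the inequality in (4) in the first case and the equality in the second. In both, the prescribed gain exceeds (16) by at least $\sigma Z/2-O(\mathcal E)$. For large $n$ this exceeds $d$, the most that a deviation can save in waiting cost. ∎

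## Appendix G. Proof of Proposition 5.1

(a) Let $\mu$ be the mean demand per slot. Let $\nu$ be the mean of $\min_{r\le\tau}\{\psi^2/r+d(r)\}$ for the request $(\psi,\tau,d(\cdot))$ in a slot, counting an empty slot as zero.

A schedule that ends in its $r$th slot has service cost at least $\psi^2/r$. So every policy costs at least $\nu$. The requests of the first $T$ slots are served within $T+D$ slots. By the Cauchy–Schwarz inequality, every policy also costs at least $\mu^2$.

In equilibrium, the agent in slot $k$ could spread its demand evenly over its minimizing number $r$ of slots. Call this schedule $u$. Later agents bring expected demand $(r-1)\mu$ during those slots. Hence the expected cost of this deviation is at most $\nu+\mu^2+\mathbb E[u\cdot y]$.

The request is independent of the booked load $y$, and $y$ is at most the equilibrium load $L$. Therefore
$$\mathbb E[u\cdot y]\le\sum_{s=0}^{D-1}\bar u_s\,\mathbb EL(k+s),$$
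where $\bar u_s=\mathbb Eu(k+s)$ does not depend on $k$ and $\sum_s\bar u_s=\mu$. The sum of these terms over $k\le T$ is at most $\mu^2(T+D)$. So the equilibrium costs at most $\nu+2\mu^2$, which proves (a).

(b) A hidden deviation leaves all other schedules unchanged. Thus the expected cost of agent $j$ is at most $\mathbb E[x_j^*\cdot(L+x_j^*)+d_j^*]$. Summing and applying the Cauchy–Schwarz inequality gives
$$C(\bar\pi)\le\sqrt{C(\bar\pi)\,C(\bar\pi^*)}+C(\bar\pi^*).$$
Solving this inequality proves (b).

(c) Every $D$ slots, two requests with zero waiting costs arrive in the same slot. The first has demand $\sqrt k$ and deadline $k$. The second has demand $k^{3/2}$ and deadline $D$.

The first agent uses only its arrival slot. The second then best responds by spreading evenly over the other $D-1$ slots. This is optimal because its marginal cost there is $2k^{3/2}/(D-1)\le\sqrt k$. So the first agent pays $k$.

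After any other choice by the first agent, the second spreads evenly over the first $k$ slots. The first agent then pays at least $k$, so it cannot profit by deviating.

Spreading both requests evenly over their windows costs at most $4$ per period. The ratio is therefore at least $k/4$. ∎
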